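# Limits of Conic Relaxation for Normalized Programs with Extreme Ray Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider minimizing a linear function over the product of the boundaries of cones that are epigraphs of strictly convex norms, each cone of dimension at least three. The constraints are linear inequalities and one normalization equation, with coefficients in the dual cone. A feasible solution is given that has nonpositive objective value and uses at most a fraction $\varpi\in(0,1)$ of each right-hand side. Tseng left open how to round a solution of the convex relaxation in this setting. We give rounding procedures, and examples showing how far they can be improved.

For second-order cones, the worst-case ratio of the optimal value to the relaxed value is exactly $(1-2\varpi)/(2-2\varpi)$ if $\varpi\le1/3$, and $((1-\varpi)/(1+\varpi))^2$ otherwise. For $p$-norm cones with fixed $1<p<\infty$, it has order $(1-\varpi)^{\max\{p,\,p/(p-1)\}}$ as $\varpi\to1$. Over all strictly convex norms, it is exactly $\max\{0,(1-2\varpi)/(2-2\varpi)\}$. For copies of a fixed three-dimensional cone and $\varpi\ge1/2$, it is positive if and only if the Hilbert metric of the cone's base is Gromov hyperbolic.

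**Key words.** Conic program relaxation, extreme rays, second-order cone program, $p$-norm cone, approximation ratio, Hilbert metric.

## 1 Introduction

A convex relaxation yields an approximation algorithm when its solutions can be rounded to feasible solutions of comparable objective value. Tseng [9] studied this approach for problems whose variables lie in the extreme rays of convex cones. For products of norm-epigraph cones, he obtained the factor $1/2$ when the only other constraints are packing inequalities. He then added a normalization equation, which prevents feasibility from being restored by scaling toward the origin. He stated a bound for the semidefinite cone and left the case of norm-epigraph cones open [9, Section 5]. We determine what the relaxation can achieve in this case.

Let $K=K_1\times\cdots\times K_J$, where
$$K_j:=\{(\xi,v)\in\Re\times\Re^{n_j-1}:\ \xi\ge\|v\|_{(j)}\},\qquad n_j\ge3,$$
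and each norm $\|\cdot\|_{(j)}$ is strictly convex. The boundary $\partial K_j$ is the union of the extreme rays of $K_j$. Let $E:=\partial K_1\times\cdots\times\partial K_J$, which is the set denoted by $\mathrm{extr}K$ in [9, Section 3]. The problem is
$$\begin{array}{rll} v_{\rm ECP}:=&\inf&\langle b^0,x\rangle\\ &\text{s.t.}&\langle b^k,x\rangle\le h^k,\ k=1,\dots,m,\\ &&\langle b^{m+1},x\rangle=1,\quad x\in E.\end{array}\tag{1}$$
Its relaxation has $K$ in place of $E$ and has optimal value $v_{\rm CP}$. We fix $0<\varpi<1$ and work under the hypotheses of [9, Section 5], excluding the trivial case $v_{\rm CP}=0$.

**Assumption 1**

**(a)** *$b^1,\dots,b^{m+1}$ lie in the dual cone $K^*$, and $h^k\in\{0,1\}$ for all $k$.*

**(b)** *The relaxation has an optimal solution $x^*$, and $v_{\rm CP}<0$.*

**(c)** *A feasible solution $\bar x$ of (1) is given, with $\langle b^0,\bar x\rangle\le0$ and $\langle b^k,\bar x\rangle\le\varpi h^k$ for $k=1,\dots,m$.*

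Then $0\le v_{\rm ECP}/v_{\rm CP}\le1$. For a family $\mathcal K$ of cones, let $\rho(\mathcal K,\varpi)$ be the infimum of this ratio over all instances that satisfy Assumption 1 and have every $K_j$ in $\mathcal K$. Both $m$ and $J$ are unrestricted. Thus $\rho(\mathcal K,\varpi)$ is the largest constant $C$ for which $v_{\rm ECP}\le Cv_{\rm CP}$ holds on all these instances.

For the semidefinite cone, with one diagonal entry normalized and $\kappa$ right-hand sides equal to one, Tseng [10] obtained the factor $(1-\sqrt\varpi)^2/(\sqrt\kappa+\sqrt\varpi)^2$. Hsia, Wang, and Xu [4] replaced $\kappa$ by a rank bound of order $\sqrt\kappa$. The result closest to ours is due to Wang and Xia [11], who obtained $(1-\sqrt\varpi)^2/(\sqrt2+\sqrt\varpi)^2$ for uniform quadratic optimization. In the present notation, they treat a single second-order cone with $b^{m+1}$ on an extreme ray of $K^*$. We know of no earlier bound for general products, general normalizations, or other norms.

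Let $\mathcal K_p$ be the family of $p$-norm cones of dimension at least three.

**Theorem 1** *For second-order cones,*
$$\rho(\mathcal K_2,\varpi)=\begin{cases}\dfrac{1-2\varpi}{2-2\varpi}&\text{if }\varpi\le1/3,\\[2mm] \left(\dfrac{1-\varpi}{1+\varpi}\right)^2&\text{if }\varpi\ge1/3.\end{cases}$$
*A feasible solution achieving this factor can be constructed from $\bar x$ and $x^*$. The infimum is approached with three-dimensional cones, using $J=2$ if $\varpi<1/3$, and $J=1$, $m=2$ otherwise.*

This factor exceeds that of [11] for every $\varpi$. We do not claim that it is sharp for the special normalization considered there.

All the factors above are quadratic in $1-\varpi$ as $\varpi\to1$. The next result shows that this order fails for every $p$-norm with $p\neq2$.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. If $1<p<\infty$, $1/p+1/q=1$, and $\alpha:=\max\{p,q\}$, then*
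$$\left(\frac{c(1-\varpi)}{\alpha^3}\right)^{\alpha}\le\rho(\mathcal K_p,\varpi)\le2\left(\frac{3(1-\varpi)}{\varpi}\right)^{\alpha}.$$
*The right inequality is shown by an instance with $J=1$, $n_1=3$, $m=2$. The left inequality extends to products with different exponents $p_j$, with $\alpha:=\max_j\max\{p_j,q_j\}$.*

The left inequality does not depend on $m$, $J$, or the dimensions. For $p<2$, the exponent is $q$, although the $p$-norm is then uniformly convex of power type 2. A related pairing of conjugate exponents is known for divisible convex sets [3].

**Theorem 3** *If $\mathcal K$ consists of the epigraphs of all strictly convex norms in two or more variables, then*
$$\rho(\mathcal K,\varpi)=\max\left\{0,\frac{1-2\varpi}{2-2\varpi}\right\}.$$

Thus the choice of norm decides whether any bound exists once $\varpi\ge1/2$.

**Theorem 4** *Let $K_0$ be the epigraph of a strictly convex norm in two or more variables, and let $\Omega$ be the open unit ball of that norm, with its Hilbert metric.*

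**(a)** *If $\Omega$ is Gromov hyperbolic, then $\rho(\{K_0\},\varpi)>0$ for all $\varpi\in(0,1)$.*

**(b)** *If $K_0\subset\Re^3$ and $\Omega$ is not Gromov hyperbolic, then $\rho(\{K_0\},\varpi)=0$ for all $\varpi\in[1/2,1)$, even with $J=1$ and $m=2$. This occurs for some norms whose unit circle is $C^\infty$.*

Throughout, $\delta:=1-\varpi$, and $x^j$ denotes the $j$th block of $x$. We identify vectors with linear functions and write
$$g:=-\langle b^0,\cdot\rangle,\qquad f_k:=\langle b^k,\cdot\rangle,\qquad N:=\langle b^{m+1},\cdot\rangle .$$
The restrictions of $g$ and $N$ to block $j$ are $g_j$ and $N_j$. A *chord* of $K_j$ is a segment, possibly a single point, whose endpoints lie in $\partial K_j$. The cone of $2\times2$ symmetric positive semidefinite matrices is denoted by $\mathcal S^2_+$.

## 2 Rounding Along Chords

Splitting a point of a cone along a chord is the device used by Sturm and Zhang [8] and in [9, Lemma 2]. We apply it to
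$$z:=\bar x+tx^*,\qquad t>0,$$
treating each block separately. Note that $N(z)=1+t$.

**Lemma 1** *For each $j$, take a chord of $K_j$ containing $z^j$, and let $x^j$ be an endpoint at which $g_j$ is largest. If $N(x)>0$ and $f_k(x)\le h^kN(x)$ for all $k$, then $x/N(x)$ is feasible for (1), with objective value at most $\frac{t}{N(x)}v_{\rm CP}$.*

Proof. Feasibility is immediate. Also $g_j(x^j)\ge g_j(z^j)$ for all $j$, so $g(x)\ge g(z)\ge tg(x^*)$. ■

We say that a cone $K_0$ has *$(\epsilon,t)$-chords* if, for all $\bar x\in\partial K_0$ and $x^*\in K_0$, the point $\bar x+tx^*$ lies on a chord whose endpoints $x$ both satisfy
$$|f(x)-f(\bar x)|\le\epsilon f(\bar x+x^*)\qquad\forall f\in K_0^*.\tag{2}$$

**Lemma 2** *Under Assumption 1, if every $K_j$ has $(\delta/4,t)$-chords, then $v_{\rm ECP}\le\frac23t\,v_{\rm CP}$.*

Proof. Use these chords in Lemma 1. Summing (2) over the blocks gives $f_k(x)\le(\varpi+\delta/2)h^k$ and $|N(x)-1|\le\delta/2$. Since $\varpi+\delta/2=1-\delta/2$, Lemma 1 applies, with $N(x)\le3/2$. ■

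## 3 Second-Order Cones

Suppose each $K_j$ is a second-order cone. We prove Theorem 1 by a construction and two examples.

**Lemma 3** *Under Assumption 1, suppose $t,a_1,a_2>0$ satisfy*
$$\frac1{a_1}+\frac t{a_2}\le1,\qquad 2t\le a_2,\qquad a_1\varpi+a_2=1+t.\tag{3}$$
*Then we can construct a feasible solution of (1) with objective value at most $\frac t{1+t}v_{\rm CP}$.*

Proof. Let $e:=a_1\bar x+a_2x^*$. By (3), $e-z\in K$. For each $j$, we find a chord containing $z^j$ whose endpoints $x^j$ satisfy
$$e^j-x^j\in K_j,\qquad N_j(x^j)=N_j(z^j).\tag{4}$$
If $z^j\in\partial K_j$, the single point $z^j$ suffices.

Otherwise, take a three-dimensional subspace containing $\bar x^j$ and $x^{*j}$. It meets the interior of $K_j$, so its intersection with $K_j$ is linearly isomorphic to $\mathcal S^2_+$. After a congruence, we may assume that
$$\bar x^j=\mathrm{diag}(\mu,0),\qquad x^{*j}=\mathrm{diag}(s,r),$$
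with $\mu,s\ge0$, $\mu+s>0$, and $r>0$. Let $\ell(X):=\mathrm{tr}[(e^j)^{-1}X]$. By (3),
$$\ell(z^j)=\frac{\mu+ts}{a_1\mu+a_2s}+\frac t{a_2}\le\max\left\{\frac1{a_1},\frac t{a_2}\right\}+\frac t{a_2}\le1.$$
The subspace contains a line through $z^j$ on which $\ell$ and $N_j$ are constant. Since $e^j$ is positive definite, this line meets $\mathcal S^2_+$ in a bounded segment. Each endpoint $X$ is positive semidefinite and has $\ell(X)\le1$, so $X\preceq e^j$. This proves (4).

Choose $x$ as in Lemma 1. Then $N(x)=1+t$ and
$$f_k(x)\le f_k(e)\le(a_1\varpi+a_2)h^k=h^kN(x).\qquad■$$

If $\varpi\le1/3$, then (3) holds with $t=1-2\varpi$, $a_1=2$, $a_2=2t$. If $\varpi\ge1/3$, it holds with
$$t=\frac{\delta^2}{4\varpi},\qquad a_1=1+\sqrt{t/\varpi},\qquad a_2=t+\sqrt{t\varpi},$$
because then $t\le\varpi$ and $2\sqrt{t\varpi}=\delta$. In each case, $t/(1+t)$ is the value stated in Theorem 1. Each block requires only the intersection of one line with a quadric.

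The following examples show that this value cannot be increased. We identify the three-dimensional second-order cone with $\mathcal S^2_+$. Fix $\eta>0$ and let $\sigma:=\delta/(\delta+\eta)$.

**Example 1.** Let $K=\mathcal S^2_+$, $N(X)=\mathrm{tr}X$, $g(X)=X_{22}$, and $\bar x=\mathrm{diag}(1,0)$. Impose the two constraints
$$v^TXv\le1,\qquad v=(\sqrt\varpi,\pm\sqrt{1+\eta}).$$
The matrix $\mathrm{diag}(1-\sigma,\sigma)$ is feasible for the relaxation, so $-v_{\rm CP}\ge\sigma$. Assumption 1 holds.

Let $X$ be feasible for (1), and put $\lambda:=X_{22}$. Since $|X_{12}|=\sqrt{\lambda(1-\lambda)}$, the constraints give
$$\left(\sqrt{\varpi(1-\lambda)}+\sqrt{(1+\eta)\lambda}\right)^2\le1.$$
In particular $\lambda<1$. Dropping $\eta$ and expanding yields $4\varpi\lambda\le\delta^2(1-\lambda)$, that is, $\lambda\le\delta^2/(1+\varpi)^2$. Letting $\eta\to0$ shows that $\rho(\mathcal K_2,\varpi)\le\delta^2/(1+\varpi)^2$.

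**Example 2.** Suppose $\varpi<1/3$, and let $\nu:=(1-3\varpi)/(4\varpi^2)$. Let $K=\mathcal S^2_+\times\mathcal S^2_+$, with elements $(X,Y)$, and set
$$N=\mathrm{tr}X,\qquad g=X_{22}+\nu\,\mathrm{tr}Y,\qquad\bar x=(\mathrm{diag}(1,0),0).$$
For now, impose the infinite family of constraints
$$v^TXv+(1+\eta-F)\,w^TYw\le1,\qquad v=(\sqrt\varpi,\pm\sqrt F),\quad0\le F\le1+\eta,\quad\|w\|_2=1.\tag{5}$$
Each left-hand side equals $\varpi$ at $\bar x$ and equals $1$ at $(\mathrm{diag}(1-\sigma,\sigma),\sigma I)$. Hence $-v_{\rm CP}\ge\sigma(1+2\nu)$.

Let $(X,Y)\in E$ be feasible. Put $\lambda:=X_{22}$, $\beta:=\mathrm{tr}Y$, and $A:=\varpi(1-\lambda)$. Taking $F=1+\eta$ shows that $\lambda<1$. Since $X$ and $Y$ have rank at most one, (5) also gives
$$(\sqrt A+\sqrt{F\lambda})^2+(1-F)\beta\le1\qquad\forall F\in[0,1].\tag{6}$$
Let $B:=\max\{\beta,\lambda+\sqrt{A\lambda}\}$. We claim that
$$0\le B\le1-\varpi,\qquad\lambda\le\Lambda(B):=\frac{B(1-\varpi-B)}{1-(1+\varpi)B}.\tag{7}$$

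If $\lambda=0$, this follows from (6) with $F=0$. If $\lambda>0$, take $F:=A\lambda/(B-\lambda)^2\le1$. Either $B=\beta$ or $F=1$, so $\beta$ may be replaced by $B$ in (6). The result is
$$B+\frac{\varpi(1-\lambda)B}{B-\lambda}\le1.$$
Thus $B\le1$, so the fraction is at least $\varpi$, and therefore $B\le1-\varpi$. Solving the same inequality for $\lambda$ gives (7).

The function $\Lambda$ is concave on $[0,1-\varpi]$, since $\Lambda''(B)=-2\varpi^2/(1-(1+\varpi)B)^3$. At $B_0:=(1-2\varpi)/(1-\varpi)$, we have $\Lambda(B_0)=B_0/2$ and $\Lambda'(B_0)=-\nu$. Consequently,
$$g(X,Y)=\lambda+\nu\beta\le\Lambda(B)+\nu B\le(1+2\nu)B_0/2 .$$

To obtain finitely many constraints, take increasing finite subfamilies of (5) with dense union. Include in each of them the constraints with $F=0$ and $w$ a coordinate vector. The feasible sets are then compact, Assumption 1 holds, and the optimal values of (1) converge to the value for the full family. Letting $\eta\to0$ gives $\rho(\mathcal K_2,\varpi)\le B_0/2$. This completes the proof of Theorem 1.

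## 4 $p$-Norm Cones

Suppose $K_0=\{(\xi,v):\xi\ge\|v\|_p\}$ has dimension at least three. Let $\alpha:=\max\{p,q\}$ and $\theta:=2/\alpha\in(0,1]$. Write $[s]^r:=\mathrm{sign}(s)|s|^r$, applied componentwise to vectors.

For $u,v$ on the unit sphere $S$ of the $p$-norm, define
$$u^\sharp:=[u]^{p-1},\qquad D(u,v):=1-\langle u^\sharp,v\rangle,\qquad d(u,v):=\left\|[u]^{p/2}-[v]^{p/2}\right\|_2 .$$
The functions $\phi_u(\xi,v):=\xi-\langle u^\sharp,v\rangle$, $u\in S$, generate $K_0^*$. The quantity $D$ is a Bregman distance, and $d$ is the Euclidean distance after the Mazur map [7].

Part (a) of the next lemma is of a familiar kind. Its proof uses the refined Young inequality [6], and it implies the approximate symmetry of $D$ studied in [5]. Part (c) is the estimate that makes the rounding bound independent of the dimension.

**Lemma 4** *There is an absolute constant $C_0\ge1$ such that the following hold for all $u,u',v,v'\in S$. Here $P:=d(u,u')d(v,v')$.*

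**(a)** $\ d(u,v)^2/(2\alpha)\le D(u,v)\le2d(u,v)^2$.

**(b)** *If $R$ is the $d$-diameter of the four points, then $|\langle u^\sharp-u'^\sharp,v-v'\rangle|\le20P^\theta R^{2-2\theta}$.*

**(c)** *If $Q:=\max\{d(u,v)d(u',v'),\,d(u,v')d(u',v)\}$, then*
$$|D(u,v)D(u',v')-D(u,v')D(u',v)|\le C_0P^\theta Q^{2-\theta}.$$

Proof. (a) With $U:=[u]^{p/2}$ and $V:=[v]^{p/2}$, we have
$$D(u,v)=\sum_i\left(U_i^2/q+V_i^2/p-[U_i]^{2/q}[V_i]^{2/p}\right).$$
Let $\nu:=1/\alpha\le1/2$. Each term has the form
$$T=(1-\nu)a^2+\nu b^2\mp a^{2-2\nu}b^{2\nu},$$
where $a,b$ are $|U_i|,|V_i|$ in some order. The minus sign occurs when $U_iV_i\ge0$.

For the minus sign, the arithmetic–geometric mean inequality gives $a^{2-2\nu}b^{2\nu}\le(1-2\nu)a^2+2\nu ab$, so $T\ge\nu(a-b)^2$. Adding to $T$ the nonnegative expression obtained by exchanging $a$ and $b$ gives at most $(a-b)^2$, so $T\le(a-b)^2$. For the plus sign, $\nu(a^2+b^2)\le T\le2(a^2+b^2)$. In both cases,
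$$\tfrac\nu2(U_i-V_i)^2\le T\le2(U_i-V_i)^2.$$

(b) Let $\gamma:=1-\theta$. The exponents $2/p$ and $2/q$ are $1+\gamma$ and $1-\gamma$ in some order. The inner product therefore equals
$$\sum_i\left([A_i]^{1+\gamma}-[A_i']^{1+\gamma}\right)\left([B_i]^{1-\gamma}-[B_i']^{1-\gamma}\right),$$
where $(A,A')$ and $(B,B')$ are the Mazur images of the two pairs, in some order.

Consider an index with $B_i\ne B_i'$. Put
$$m_i:=\max\{|B_i|,|B_i'|\},\qquad G_i:=|A_i-B_i|+|A_i'-B_i|.$$
By the mean value theorem, the first factor has magnitude at most $2|A_i-A_i'|(m_i+G_i)^\gamma$. The second has magnitude at most $2|B_i-B_i'|m_i^{-\gamma}$, because $1-[s]^{1-\gamma}\le2(1-s)$ for $|s|\le1$. Since $m_i\ge|B_i-B_i'|/2$, the product has magnitude at most
$$4|A_i-A_i'|\,|B_i-B_i'|^{\theta}\,(|B_i-B_i'|+2G_i)^\gamma .$$
Hölder's inequality with exponents $2$, $2/\theta$, $2/\gamma$ bounds the sum by $4\|A-A'\|_2\|B-B'\|_2^\theta(5R)^\gamma$. (If $\gamma=0$, use the Cauchy–Schwarz inequality.) Since $\|A-A'\|_2\le R$, this proves (b).

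(c) The statement is unchanged when $u,u'$ or $v,v'$ are exchanged. We may thus assume that $r:=d(u,v)$ is the least of the four distances between $\{u,u'\}$ and $\{v,v'\}$. Put $\zeta:=d(u,u')$ and $\zeta':=d(v,v')$. The expression to be bounded is
$$-D(u,v)\langle u^\sharp-u'^\sharp,v-v'\rangle-\big(D(u',v)-D(u,v)\big)\big(D(u,v')-D(u,v)\big).$$
By (a) and (b), the first term has magnitude at most
$$40r^2P^\theta(r+\zeta+\zeta')^{2-2\theta}\le40P^\theta\big((r+\zeta)(r+\zeta')\big)^{2-\theta}.$$
For the second term, use the identities
$$\begin{aligned}D(u',v)-D(u,v)&=\langle u^\sharp-u'^\sharp,v-u\rangle+D(u',u),\\ D(u,v')-D(u,v)&=\langle u^\sharp-v^\sharp,v-v'\rangle+D(v,v').\end{aligned}$$
By (a) and (b), these have magnitudes at most $22\zeta^\theta(r+\zeta)^{2-\theta}$ and $22\zeta'^\theta(r+\zeta')^{2-\theta}$, respectively. Finally, the choice of $r$ gives $r+\zeta\le3d(u',v)$ and $r+\zeta'\le3d(u,v')$. Hence $(r+\zeta)(r+\zeta')\le9Q$, and (c) follows. ■

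**Lemma 5** *For $0<t\le1$, the cone $K_0$ has $(33C_0\alpha^3t^{1/\alpha},\,t)$-chords.*

Proof. Fix $\bar x\in\partial K_0$ and $x^*\in K_0$, and let $z:=\bar x+tx^*$.

Case 1. Suppose $\bar x=0$. Write $x^*=x'+x''$ with $x',x''\in\partial K_0$. The chord with endpoints $2tx'$ and $2tx''$ contains $z$ and satisfies (2) with $\epsilon=2t$.

Case 2. Suppose $\bar x\ne0$. Let $s_0\ge0$ be the largest number such that $y:=x^*-s_0\bar x\in K_0$. Then $y\in\partial K_0$, and
$$z=\tilde x+ty,\qquad\text{where }\tilde x:=(1+ts_0)\bar x.$$
For $f\in K_0^*$, we have
$$0\le f(\tilde x)-f(\bar x)\le tf(x^*),\qquad f(\tilde x+y)\le f(\bar x+x^*).\tag{8}$$
If $\tilde x$ and $y$ are linearly dependent, then $z\in\partial K_0$, and the single point $z$ satisfies (2) with $\epsilon=t$.

Otherwise, after a common scaling, $\tilde x=(1,a)$ and $y=M(1,b)$, with $M>0$ and distinct $a,b\in S$. Take a line through $z$ on which $\phi_a$ and $\phi_b$ are constant. It meets $K_0$ in a chord, since $\phi_a+\phi_b$ is interior to $K_0^*$. Each endpoint has the form $x=s(1,w)$ with $w\in S$ and
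$$sD(b,w)=D(b,a)>0,\qquad sD(a,w)=tMD(a,b).\tag{9}$$

Let $f=\phi_u$ with $u\in S$. By (9),
$$f(x)-f(\tilde x)=\frac{D(b,a)D(u,w)-D(b,w)D(u,a)}{D(b,w)}.$$
Put $P:=d(b,u)d(a,w)$ and $Q_1:=d(b,w)d(u,a)$. Ptolemy's inequality in Euclidean space gives $d(b,a)d(u,w)\le P+Q_1$. By Lemma 4(c), the numerator has magnitude at most
$$C_0P^\theta(P+Q_1)^{2-\theta}\le C_0t^{\theta/2}\left(P/\sqrt t+Q_1\right)^2\le2C_0t^{1/\alpha}\left(P^2/t+Q_1^2\right).$$
Lemma 4(a) gives $D(a,b)\le4\alpha D(b,a)$, so (9) implies $D(a,w)\le4\alpha tMD(b,w)$. Using Lemma 4(a) again,
$$Q_1^2\le4\alpha^2f(\tilde x)D(b,w),\qquad P^2/t\le16\alpha^3f(y)D(b,w).$$
Therefore
$$|f(x)-f(\tilde x)|\le32C_0\alpha^3t^{1/\alpha}f(\tilde x+y).$$
This inequality extends to nonnegative combinations of the $\phi_u$, and hence to all $f\in K_0^*$. Together with (8), it proves the lemma. ■

Now apply Lemma 2 with $t:=(\delta/(132C_0\alpha^3))^\alpha$. This gives the left inequality of Theorem 2. The same choice works for mixed exponents, because $\alpha^3t^{1/\alpha}$ is increasing in $\alpha$. The right inequality follows from the next example.

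**Example 3.** Let $K$ be the three-dimensional $p$-norm cone. For a parameter $M\ge1$, use the coordinates $y$ defined by
$$(\xi,v_1,v_2)=(y_1+My_2,\ y_1-My_2,\ 3M^{1/q}y_3).$$
Then $K$ is given by $y_1,y_2\ge0$ and $3M^{1/q}|y_3|\le G(y_1,My_2)$, where
$$G(a,b):=\big((a+b)^p-|a-b|^p\big)^{1/p}.$$
Equality holds on $\partial K$.

On $[0,1]$, the function $s\mapsto(1+s)^p-(1-s)^p$ is either convex or concave, so it lies between $2ps$ and $2^ps$. It follows that $H\le G\le3H$, where $H(a,b):=\max\{a,b\}^{1/q}\min\{a,b\}^{1/p}$. With $\tilde H:=M^{-1/q}H(y_1,My_2)$, we obtain
$$|y_3|\le\tilde H\ \text{ on }K,\qquad3|y_3|\ge\tilde H\ \text{ on }\partial K.\tag{10}$$
If $p\ge2$, take $M=1$. If $p<2$, then
$$\tilde H=\min\left\{y_1^{1/p}y_2^{1/q},\ M^{1/p-1/q}y_1^{1/q}y_2^{1/p}\right\},\tag{11}$$
and we choose $M$ below. In either case, $|y_3|\le y_1+y_2$ on $K$.

Set
$$N=y_1+y_2,\qquad g=y_2,\qquad f_\pm=\varpi y_1+(1+\delta)y_2\pm\varpi y_3,\qquad\bar x=(1,0,0),$$
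and impose $f_\pm\le1$. The functions $f_\pm$ lie in $K^*$. The point $(1/2,1/2,0)$ is feasible for the relaxation, so $-v_{\rm CP}\ge1/2$, and Assumption 1 holds.

When $N=1$, the two constraints are equivalent to $\varpi|y_3|\le\delta(y_1-y_2)$. Thus every feasible $y\in\partial K$ has $y_2\le y_1$, and (10) gives
$$\tilde H/y_1\le\epsilon:=3\delta/\varpi.$$
If $p\ge2$, this yields $y_2/y_1\le\epsilon^p$. If $p<2$, then (11) yields
$$y_2/y_1\le\max\{\epsilon^q,\ \epsilon^pM^{p/q-1}\},$$
which equals $\epsilon^q$ for sufficiently large $M$. Since $y_1\le1$, we conclude that $g(y)\le\epsilon^\alpha$. Hence $v_{\rm ECP}/v_{\rm CP}\le2\epsilon^\alpha$, which completes the proof of Theorem 2.

## 5 General Norm-Epigraph Cones

Suppose now that the norms are arbitrary strictly convex norms.

Proof of Theorem 3. First let $\varpi<1/2$ and $t:=1-2\varpi$. Suppose $z^j$ is interior to $K_j$. For a unit vector $u\in\Re^{n_j-1}$, let $\tau(u)>0$ satisfy $z^j+\tau(u)(0,u)\in\partial K_j$, and define
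$$w(u):=\frac{2\tau(-u)}{\tau(u)+\tau(-u)}\big(z^j+\tau(u)(0,u)\big)\in\partial K_j.$$
Then $w(u)+w(-u)=2z^j$. The function $N_j(w(u))-N_j(w(-u))$ is continuous and odd. Since $n_j\ge3$, it vanishes at some $u$. For this $u$, the chord from $w(u)$ to $w(-u)$ contains $z^j$, and its endpoints $x^j$ satisfy
$$N_j(x^j)=N_j(z^j),\qquad2z^j-x^j\in K_j.$$
If $z^j\in\partial K_j$, the single point $z^j$ has the same properties.

Choosing $x$ as in Lemma 1, we get $N(x)=1+t$ and
$$f_k(x)\le2f_k(z)\le2(\varpi+t)h^k=h^kN(x).$$
Thus $\rho(\mathcal K,\varpi)\ge t/(1+t)=(1-2\varpi)/(2-2\varpi)$.

For the reverse inequality, let $\varpi\in(0,1)$ be arbitrary. On the three-dimensional $p$-norm cone, set
$$N=(\xi+v_1)/2,\qquad g=(\xi-v_1)/2,\qquad f_\pm=\varpi(\xi\pm v_2),\qquad\bar x=(1,1,0),$$
and impose $f_\pm\le1$. When $N=1$, the constraints read $\varpi(1+g+|v_2|)\le1$. Hence $-v_{\rm CP}=\delta/\varpi$, and the feasible sets are bounded uniformly in $p$.

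Feasible points of (1) also satisfy $\|(1-g,v_2)\|_p=1+g$. As $p\to\infty$, any limit of such points has $\max\{|1-g|,|v_2|\}=1+g$. Therefore either $g=0$ or $|v_2|=1+g$. In the latter case, $g\le(1-2\varpi)/(2\varpi)$. Dividing by $\delta/\varpi$ gives the required bound. ■

For Theorem 4, we use two known results and the rescaling method associated with them. A cone is *proper* if it is closed, convex, pointed, and has nonempty interior. Convergence of cones means Hausdorff convergence of their intersections with the unit ball. A *limit of $K_0$* is a proper cone that is a limit of images of $K_0$ under invertible linear maps.

- (Benzécri [2]) For any sequence $e_i\in\mathrm{int}K_0$, there are invertible linear maps $T_i$ such that, along a subsequence, $T_iK_0$ converges to a proper cone $K'$ and $T_ie_i$ converges to an interior point of $K'$.
- (Benoist [1, Proposition 1.6]) The domain $\Omega$ is Gromov hyperbolic if and only if every limit of $K_0$ is strictly convex, that is, all its faces other than itself have dimension at most one.

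Proof of Theorem 4. (a) By Lemma 2, it suffices to show that, for each $\epsilon>0$, the cone $K_0$ has $(\epsilon,t)$-chords for some $t>0$. Suppose not. Then there are $t_i\to0$, with $t_i\le\epsilon$, and pairs $\bar x_i,x_i^*$ for which no chord through $z_i:=\bar x_i+t_ix_i^*$ satisfies (2).

The point $e_i:=\bar x_i+x_i^*$ must be interior to $K_0$. Otherwise $z_i\in\partial K_0$, and the single point $z_i$ would satisfy (2).

Condition (2) is invariant under linear isomorphisms. By the two quoted results, we may therefore assume that the pairs lie in cones $K^{(i)}\to K'$, with $K'$ strictly convex and $e_i\to e\in\mathrm{int}K'$. Fix $\psi\in\mathrm{int}(K')^*$. For large $i$, it is uniformly positive on the unit vectors of $K^{(i)}$. Hence $\bar x_i$ and $x_i^*$ are bounded.

Choose unit vectors $\phi_i\in(K^{(i)})^*$ with $\phi_i(\bar x_i)=0$. Passing to a subsequence, we have $\bar x_i\to x'$, $z_i\to x'$, and $\phi_i\to\phi$, where $\phi\in(K')^*$ is nonzero and $\phi(x')=0$.

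Take a line through $z_i$ on which $\psi$ and $\phi_i$ are constant. It meets $K^{(i)}$ in a chord, and these chords are uniformly bounded. Any limit $x''$ of their endpoints lies in $K'$ and satisfies $\phi(x'')=0$ and $\psi(x'')=\psi(x')$. Strict convexity forces $x''=x'$.

Thus both endpoints $x_i$ satisfy $x_i-\bar x_i\to0$. Since $e\in\mathrm{int}K'$, we have $\epsilon e_i\pm(x_i-\bar x_i)\in K^{(i)}$ for large $i$. This is (2), a contradiction.

(b) By Benoist's result, some limit $K'\subset\Re^3$ has a two-dimensional face. Choose coordinates such that this face is $\Re^2_+\times\{0\}$, that $x_3\ge0$ on $K'$, and that $(0,0,1)\in K'$. As $\eta\downarrow0$, the cones $\{x:(x_1,x_2,\eta x_3)\in K'\}$ decrease to $\Re^3_+$. Hence there are linear images $K^{(i)}$ of $K_0$ converging to $\Re^3_+$.

Fix $0<\sigma<1/2$, and set
$$N=x_1+x_2+x_3,\qquad f_1=(1-2\sigma)x_1+\sigma x_2+2x_3,\qquad f_2=\sigma x_1+(1-2\sigma)x_2+2x_3 .$$
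All coefficients are positive, so these functions lie in the interior of $(K^{(i)})^*$ for large $i$. Choose $\bar x_i\in\partial K^{(i)}$ with $N(\bar x_i)=1$ and $\bar x_i\to(1/2,1/2,0)$. Then $f_k(\bar x_i)\to(1-\sigma)/2<\varpi$. Impose $f_1,f_2\le1$, and let $g(x):=x_3-(\bar x_i)_3N(x)$.

For large $i$, the point $(3/8,3/8,1/4)$ is feasible for the relaxation. Thus $-v_{\rm CP}\ge1/4-o(1)$, and Assumption 1 holds.

On the other hand, any limit of feasible points of (1) lies in $\partial\Re^3_+$ and satisfies $f_1,f_2\le N=1$. If $x_2=0$, then $f_1\le N$ gives $x_3\le2\sigma$. The case $x_1=0$ is symmetric, and the only other case is $x_3=0$. Hence $\limsup_i v_{\rm ECP}/v_{\rm CP}\le8\sigma$. Since $\sigma$ is arbitrary, $\rho(\{K_0\},\varpi)=0$.

Finally, take a centrally symmetric, strictly convex $C^\infty$ closed curve that coincides near $(1,0)$ with $v_1=1-\exp(-1/v_2^2)$. It is the unit circle of a norm. As $r\downarrow0$, the images of its unit disc under
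$$(v_1,v_2)\mapsto\big(v_2/r,\ (1-v_1)\exp(1/r^2)\big)$$
converge to $[-1,1]\times[0,\infty)$. The closed cone over this set is simplicial. By Benoist's result, the open unit disc is not Gromov hyperbolic. ■

## 6 Further Questions

The examples above limit every guarantee stated in terms of $v_{\rm CP}$. They are not computational hardness results, and a stronger relaxation might give better factors. Theorem 2 determines the exponent for each $p$, but the exact value of $\rho(\mathcal K_p,\varpi)$ for $p\ne2$ remains open in general. It would also be of interest to characterize the cones of dimension four or more that have a positive ratio for every $\varpi<1$. For these cones, Theorem 4 gives only a sufficient condition.
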